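\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\htau}{\widehat{\tau}}

\begin{document}

\title{\textbf{Local depolarization and a short proof of the capacity bounds
for approximately teleportation-simulable channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of two results of Kaur and Wilde on
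finite-dimensional quantum channels. The first is the uniform continuity of
the amortized relative entropy of entanglement and the amortized Rains
relative entropy. The second bounds the secret-key-agreement capacity of an
approximately teleportation-simulable channel and the PPT-assisted quantum
capacity of an approximately PPT-simulable channel. We obtain both, with the
original constants, from one inequality: a small change in the first argument
of the relative entropy, if it disappears when a system $B$ is traced out, can
be offset at small cost by slightly depolarizing $B$ in the second argument.
The inequality follows in four steps from data processing and operator
monotonicity of the logarithm. No convexity, almost concavity, or
non-lockability of an entanglement measure is needed. Finally, we apply the
same steps to the sandwiched R\'enyi relative entropy and find that the two
capacity bounds are strong converse rates.
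\end{abstract}

\section{Introduction}

A sender and a receiver with free classical communication can adapt each use
of a quantum channel to everything that came before it, and this makes their
capacities hard to bound. The difficulty goes away if the channel can be
simulated from a shared state by local operations and classical communication
(LOCC) \cite{BDSW96,HHH99}. The relative entropy of entanglement of that state
then limits the rate of secret key agreement \cite{PLOB17,WTB17}.

Kaur and Wilde \cite{KW18} proved that this bound is stable. If a channel with
output system $B$ is simulated only up to an error $\varepsilon\in[0,1]$ in
normalized diamond distance, then it suffices to add
\begin{equation}
\delta\equiv 2\varepsilon\log_2|B|+g(\varepsilon),\qquad
g(\varepsilon)\equiv(1+\varepsilon)\log_2(1+\varepsilon)
-\varepsilon\log_2\varepsilon ,
\label{eq:delta}
\end{equation}
where $g(0)=0$. They proved the analogous statement for quantum communication
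assisted by positive-partial-transpose (PPT) preserving channels. Both
statements rest on their continuity theorem, which says that the amortized
entanglement of the channel and that of its simulation differ by at most
$\delta$.

Their proof of continuity applies the Alicki--Fannes--Winter method
\cite{AF04,Win16} to the entanglement measure itself. It therefore has to
compare the entanglement of several auxiliary states, each with its own
optimizer. This takes convexity of the measure and three further lemmas
\cite[Appendix~A]{KW18}: a bound on the entanglement lost by discarding a
system (non-lockability), a formula for classical--quantum states, and almost
concavity. We know of no later proof that is substantially simpler. The recent
reduction of LOCC-assisted capacities to state distillation \cite{SW26} also
deals with adaptive protocols, but it requires a much longer simulation
argument.

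The present paper proceeds as follows:

\begin{enumerate}
\item We first show that a separable state, or an element of the Rains set,
that is close in relative entropy to the output of one channel is almost as
close to the output of the other, once the receiver has slightly depolarized it
(Lemma~\ref{lem:main}). The depolarizing channel depends only on $\varepsilon$
and $|B|$, and the proof contains no optimization. The continuity theorem
(Theorem~\ref{thm:cont}) follows at once, without convexity of the measure or
any of the three lemmas.

\item We then deduce the capacity bounds (Theorem~\ref{thm:cap}). This step is
the amortization argument of \cite{KW18}, which we give in full and for both
tasks together.

\item Finally, we repeat the proof of Lemma~\ref{lem:main} for a R\'enyi
relative entropy and conclude that the fidelity decays exponentially at rates
above these bounds (Theorem~\ref{thm:strong}). The first two items do not
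depend on this one.
\end{enumerate}

Several ingredients of Lemma~\ref{lem:main} come from earlier work. Comparing
two states through the positive and negative parts of their difference is the
idea of \cite{AF04,Win16}, and the observation that these parts have a common
marginal is used in \cite{KW18,Shi17}. Superadditivity in the first argument is
paired with joint convexity in the R\'enyi continuity bounds of
\cite{MD22,BCGM23}. Adding noise to the second argument goes back to
\cite{DH99}, where the entropy and the cross term are then estimated
separately; see also \cite{MSR26} for continuity in Wasserstein distance. A
locally depolarized comparison state is the key to the sharp continuity bound
for conditional entropy in \cite{BCKLZ26}. What we add is that, with a locally
depolarized second argument, the positive and negative parts contribute the
same uncontrolled term to opposite sides of one inequality. That term cancels
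and never has to be estimated.

The sections follow the order of the list above, and Appendix~\ref{app:test}
proves a standard fact about entanglement and privacy tests. All systems are
finite-dimensional. We write $\pi_B\equiv I_B/|B|$ and
$X_C\equiv\Tr_B\{X_{BC}\}$, and we omit identity channels.

\section{Uniform continuity of amortized entanglement}

\subsection{Quantum relative entropy}

For positive semi-definite $X$ and $Y$ of any trace, let
$D(X\Vert Y)\equiv\Tr\{X[\log_2X-\log_2Y]\}$ if the support of $X$ lies in
that of $Y$, and let $D(X\Vert Y)\equiv+\infty$ otherwise. We use three
textbook facts.

The first is data processing \cite{Lin75}:
$D(\Lambda(X)\Vert\Lambda(Y))\leq D(X\Vert Y)$ for every channel $\Lambda$.
Tracing out the label of two diagonal blocks gives the special case
\begin{equation}
D(X_1+X_2\Vert Y_1+Y_2)\leq D(X_1\Vert Y_1)+D(X_2\Vert Y_2).
\label{eq:sum}
\end{equation}
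The second is operator monotonicity of the logarithm \cite{Bha97}, in the form
\begin{equation}
0\leq X\leq Z\quad\Longrightarrow\quad\Tr\{X\log_2X\}\leq\Tr\{X\log_2Z\}.
\label{eq:log}
\end{equation}
The third is that every $X_{BC}\geq0$ satisfies
\begin{equation}
X_{BC}\leq|B|^2\,\pi_B\otimes X_C .
\label{eq:weyl}
\end{equation}
Indeed, the right-hand side is the sum of the conjugates of $X_{BC}$ by the
$|B|^2$ Heisenberg--Weyl unitaries on $B$, and one of these unitaries is the
identity.

\subsection{Local depolarization of the second argument}

The following lemma is the heart of the paper:

\begin{lemma}[Local depolarization]\label{lem:main}
Let $\varepsilon\in[0,1]$, and let $\rho_{BC}$ and $\sigma_{BC}$ be states with
$\rho_C=\sigma_C$ and $\frac12\Vert\rho-\sigma\Vert_1\leq\varepsilon$. Then
every $\tau_{BC}\geq0$ satisfies
\begin{equation}
D(\rho\Vert\htau)\leq D(\sigma\Vert\tau)+\delta,
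\qquad\text{where}\quad
\htau\equiv\frac{\tau_{BC}+\varepsilon\,\pi_B\otimes\tau_C}{1+\varepsilon}
\label{eq:main}
\end{equation}
and $\delta$ is given by \eqref{eq:delta}.
\end{lemma}

\begin{proof}
We may suppose that $\varepsilon>0$ and $D(\sigma\Vert\tau)<\infty$. Then
$\rho_C=\sigma_C$ is supported inside the support of $\tau_C$. Restricting $C$
to this support makes $\tau_C$ and $\htau$ positive definite, so that every
term below is finite.

Let $P$ and $Q$ be the positive and negative parts of $\rho-\sigma$. By
hypothesis,
\begin{equation}
\rho+Q=\sigma+P,\qquad P_C=Q_C,\qquad t\equiv\Tr\{P\}\leq\varepsilon .
\end{equation}
We have
\begin{align}
D(\rho\Vert\htau)+D(Q_C\Vert\tau_C)
&\leq D(\rho\Vert\htau)+D(Q\Vert\htau)\label{eq:s1}\\
&\leq D(\sigma+P\Vert\htau)\label{eq:s2}\\
&\leq D\big(\sigma\big\Vert\tfrac{1}{1+\varepsilon}\tau\big)
+D\big(P\big\Vert\tfrac{\varepsilon}{1+\varepsilon}\pi_B\otimes\tau_C\big)
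\label{eq:s3}\\
&\leq D(\sigma\Vert\tau)+\log_2(1+\varepsilon)+D(P_C\Vert\tau_C)
+t\log_2\tfrac{(1+\varepsilon)|B|^2}{\varepsilon}.\label{eq:s4}
\end{align}
The first inequality is data processing under $\Tr_B$, since $\htau_C=\tau_C$.
The second is \eqref{eq:log} for $X=\rho$ and for $X=Q$, both with
$Z=\rho+Q=\sigma+P$. The third is \eqref{eq:sum}. For the fourth, we take the
scalars out of the logarithms and use \eqref{eq:log} and \eqref{eq:weyl} to get
\begin{equation*}
D(P\Vert\pi_B\otimes\tau_C)
\leq\Tr\{P[\log_2(|B|^2\pi_B\otimes P_C)-\log_2(\pi_B\otimes\tau_C)]\}
=D(P_C\Vert\tau_C)+t\log_2|B|^2 .
\end{equation*}
Now cancel $D(Q_C\Vert\tau_C)=D(P_C\Vert\tau_C)$. The last logarithm in
\eqref{eq:s4} is positive, so we may replace $t$ by $\varepsilon$, and the
constants then add up to $\delta$.
\end{proof}

\subsection{Amortized relative entropy of entanglement and amortized Rains
relative entropy}

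We treat two settings together. Each has a set $\cF$ of bipartite operators
shared by Alice and Bob, and a class of \emph{free} channels. Let $T$ denote
the transpose of Bob's systems.

\begin{enumerate}
\item In the \emph{separable setting}, $\cF$ is the set of separable states. A
channel is free if it has Kraus operators that are products between Alice and
Bob.

\item In the \emph{PPT setting}, $\cF$ is the Rains set
$\{\tau\geq0:\Vert T(\tau)\Vert_1\leq1\}$. A channel $\Lambda$ is free if
$T\circ\Lambda\circ T$ is also a channel.
\end{enumerate}

In both settings, LOCC channels are free, and a free channel stays free when
either party holds additional idle systems. The set $\cF$ is closed under
tensor products, and its elements have trace at most one. Free channels map
$\cF$ into $\cF$; in the PPT setting this is because the channel
$T\circ\Lambda\circ T$ cannot increase the trace norm of $T(\tau)$. Hence
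\begin{equation}
E(\rho)\equiv\inf_{\tau\in\cF}D(\rho\Vert\tau)
\end{equation}
is non-negative, zero on states in $\cF$, non-increasing under free channels,
and subadditive on tensor products. It is the relative entropy of entanglement
$E_R$ \cite{VP98} in the first setting and the Rains relative entropy $R$
\cite{Rai01,ADVW02} in the second.

\begin{definition}[Amortized entanglement \cite{KW18}]
For a channel $\cN_{A\to B}$ from Alice to Bob, let
\begin{equation}
E_A(\cN)\equiv\sup_{\lambda_{A'AB'}}\big[E(\cN(\lambda))-E(\lambda)\big].
\end{equation}
The supremum runs over states with $A'$ and $B'$ of any finite dimension. The
cut is $A'A:B'$ at the input and $A':BB'$ at the output.
\end{definition}

Recall that $\Vert\cN-\cM\Vert_\diamond$ is the supremum of
$\Vert\cN(\lambda)-\cM(\lambda)\Vert_1$ over states $\lambda$ of the input
together with a reference system.

\begin{theorem}[{Uniform continuity \cite[Section~2.6]{KW18}}]\label{thm:cont}
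Let $E$ be $E_R$ or $R$, and let $\varepsilon\in[0,1]$. Any two channels
$\cN_{A\to B}$ and $\cM_{A\to B}$ with
$\frac12\Vert\cN-\cM\Vert_\diamond\leq\varepsilon$ satisfy
\begin{equation}
|E_A(\cN)-E_A(\cM)|\leq2\varepsilon\log_2|B|+g(\varepsilon).
\end{equation}
\end{theorem}

\begin{proof}
For any input $\lambda_{A'AB'}$, Lemma~\ref{lem:main} applies to
$\rho=\cN(\lambda)$ and $\sigma=\cM(\lambda)$, with $C=A'B'$. The map
$\tau\mapsto\htau$ is a depolarizing channel on Bob's system $B$, and so it
preserves $\cF$. The infimum of \eqref{eq:main} over $\tau\in\cF$ thus gives
\begin{equation}
E(\cN(\lambda))\leq E(\cM(\lambda))+\delta .
\label{eq:pointwise}
\end{equation}
Subtracting $E(\lambda)$ and taking the supremum gives
$E_A(\cN)\leq E_A(\cM)+\delta$, and the two channels can be exchanged. (Both
quantities are finite, as one sees by comparing with a constant channel, which
is free, at $\varepsilon=1$.)
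\end{proof}

\begin{remark}
The only property of $\cF$ used for \eqref{eq:pointwise} is closure under one
local depolarizing channel. For example, \eqref{eq:pointwise} also holds when
$\cF$ is the set of product states. In that case $E$ is the mutual information,
for which both convexity and the classical--quantum formula used in
\cite{KW18} are false.
\end{remark}

\section{Amortized entanglement and assisted communication}

\subsection{Protocols and their performance}\label{sec:protocols}

We adopt the definitions of \cite[Sections~3 and~4]{KW18}. Alice and Bob begin
with no shared systems and use $\cN$ a total of $n$ times. They apply a free
channel before the first use, between uses, and after the last use. We call
their final state $\kappa$.

In \emph{PPT-assisted quantum communication}, the free channels are those of
the PPT setting. An $(n,K,\eta)$ protocol is one with
$\Tr\{\Phi\kappa\}\geq1-\eta$, where $\Phi$ is the maximally entangled state of
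two $K$-dimensional systems.

In \emph{secret key agreement}, the parties use LOCC, and the protocol is
considered in purified form. Each LOCC channel is dilated to an isometry
$\sum_yV_y\otimes V'_y\otimes|y\rangle$, where $V_y$ acts on Alice's side and
$V'_y$ on Bob's. The parties keep their local purifying systems $S_A$ and
$S_B$, called shields. An eavesdropper holds a system $Z$ made up of all the
records $y$ and all the environments of $\cN$. The protocol ends in a pure
state $\psi$ of $K_AS_AK_BS_BZ$, where $K_A$ and $K_B$ hold the keys. It is an
$(n,K,\eta)$ protocol if, for some state $\xi_Z$,
\begin{equation}
F\Big(\psi_{K_AK_BZ},\ \frac1K\sum_{k=1}^K|kk\rangle\langle kk|\otimes\xi_Z\Big)
\geq1-\eta ,
\label{eq:secret}
\end{equation}
where $F(\rho,\sigma)\equiv\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$. We count the
shields as part of the parties' state throughout, so that
$\kappa=\Tr_Z\{\psi\}$. Each LOCC step then has Kraus operators
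$V_y\otimes V'_y$ and is free in the separable setting.

The capacities $Q^{\mathbf{PPT},\leftrightarrow}(\cN)$ and
$P^{\leftrightarrow}(\cN)$ of the two tasks are the suprema of the rates $r$
such that $(n,K,\eta)$ protocols with $K\geq2^{nr}$ exist for every
$\eta\in(0,1)$ and all large $n$.

\subsection{Amortized entanglement as a converse bound}

It is known \cite{Rai01,HHHO09,WTB17} that every $(n,K,\eta)$ protocol for
either task admits a test $0\leq\Pi\leq I$ such that
\begin{equation}
\Tr\{\Pi\kappa\}=1-\eta,\qquad
\Tr\{\Pi\tau\}\leq1/K\quad\text{for all }\tau\in\cF .
\label{eq:test}
\end{equation}
Appendix~\ref{app:test} contains the short proof.

\begin{proposition}[\cite{KW18}]\label{prop:converse}
Let $E=E_R$ for secret key agreement and $E=R$ for PPT-assisted quantum
communication. Every $(n,K,\eta)$ protocol over $\cN$ satisfies
\begin{equation}
(1-\eta)\log_2K\leq nE_A(\cN)+h_2(\eta),
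\end{equation}
where $h_2$ is the binary entropy. In particular, the corresponding capacity is
at most $E_A(\cN)$.
\end{proposition}

\begin{proof}
The value of $E$ on the parties' state starts at zero. Free channels do not
raise it, and a use of $\cN$ raises it by at most $E_A(\cN)$. Thus
$E(\kappa)\leq nE_A(\cN)$. On the other hand, every $\tau\in\cF$ satisfies
\begin{equation}
D(\kappa\Vert\tau)\geq(1-\eta)\log_2\frac{1-\eta}{1/K}+\eta\log_2\eta
=(1-\eta)\log_2K-h_2(\eta).
\end{equation}
Here we applied data processing to the measurement $\{\Pi,I-\Pi\}$, and then
used \eqref{eq:test} and $\Tr\{(I-\Pi)\tau\}\leq1$. This proves the inequality.
For the capacity, divide by $n$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Capacity bounds for approximately simulable channels}

\begin{definition}[Approximate simulation \cite{KW18}]\label{def:sim}
Let $\varepsilon\in[0,1]$, and let $\omega$ be a state shared by Alice and Bob.
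A channel $\cN_{A\to B}$ is $(\varepsilon,\omega)$-approximately
teleportation-simulable if $\frac12\Vert\cN-\cM\Vert_\diamond\leq\varepsilon$
for a channel of the form $\cM(\cdot)=\Lambda(\cdot\otimes\omega)$, with
$\Lambda$ an LOCC channel. It is $(\varepsilon,\omega)$-approximately
PPT-simulable if the same holds with $\Lambda$ free in the PPT setting.
\end{definition}

We now arrive at the capacity bounds:

\begin{theorem}[{\cite[Section~5]{KW18}}]\label{thm:cap}
Every $(\varepsilon,\omega)$-approximately teleportation-simulable channel
$\cN_{A\to B}$ satisfies
\begin{equation}
P^{\leftrightarrow}(\cN)\leq E_R(\omega)+2\varepsilon\log_2|B|+g(\varepsilon).
\end{equation}
Every $(\varepsilon,\omega)$-approximately PPT-simulable channel $\cN_{A\to B}$
satisfies
\begin{equation}
Q^{\mathbf{PPT},\leftrightarrow}(\cN)\leq
R(\omega)+2\varepsilon\log_2|B|+g(\varepsilon).
\end{equation}
\end{theorem}

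\begin{proof}
In either case $\Lambda$ is free, so that
$E(\cM(\lambda))\leq E(\lambda\otimes\omega)\leq E(\lambda)+E(\omega)$ for every
input $\lambda_{A'AB'}$. Thus $E_A(\cM)\leq E(\omega)$.
Theorem~\ref{thm:cont} gives $E_A(\cN)\leq E(\omega)+\delta$, and
Proposition~\ref{prop:converse} finishes the proof.
\end{proof}

\section{Generalization to a strong converse}

The proofs of Theorems~\ref{thm:cont} and~\ref{thm:cap} are now complete. In
this section, we show that the steps \eqref{eq:s1}--\eqref{eq:s4} also give a
strong converse. For exactly teleportation-simulable channels, this is a result
of \cite{WTB17}. Tracking a R\'enyi quantity through an adaptive protocol is
the method of \cite{CM17}.

For $\alpha>1$, define
\begin{equation}
\Psi(X\Vert Y)\equiv
\Tr\big\{\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}
\big)^\alpha\big\},
\end{equation}
with the same support convention as for $D$. This function is unitarily
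invariant, additive on direct sums, and multiplicative on tensor products, and
it satisfies $\Psi(aX\Vert bY)=a^\alpha b^{1-\alpha}\Psi(X\Vert Y)$. We cite
three further properties:
\begin{enumerate}
\item $\Psi$ does not increase when a channel acts on both arguments
\cite{FL13,Bei13}.
\item $\Psi(X_1\Vert Y)+\Psi(X_2\Vert Y)\leq\Psi(X_1+X_2\Vert Y)$, by
McCarthy's inequality
$\Tr\{G^\alpha\}+\Tr\{H^\alpha\}\leq\Tr\{(G+H)^\alpha\}$ for $G,H\geq0$
\cite{McC67}.
\item $\frac{1}{\alpha-1}\log_2\Psi(\omega\Vert\zeta)\to D(\omega\Vert\zeta)$ as
$\alpha\downarrow1$, for a state $\omega$ and $\zeta\geq0$
\cite{MDSFT13,WWY14}.
\end{enumerate}

We also use the formula
$\frac12\Vert\cN-\cM\Vert_\diamond
=\min\{\Vert Y_A\Vert_\infty:Y_{AB}\geq0,\ Y_{AB}\geq J\}$
of \cite{Wat09}, where $J$ is the unnormalized Choi operator of $\cN-\cM$.
Suppose that this minimum is at most $\varepsilon$, with $\varepsilon>0$. Adding
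$(\varepsilon I_A-Y_A)\otimes\pi_B$ to an optimizer, we can arrange that
$Y_A=\varepsilon I_A$. Then $Y/\varepsilon$ and $(Y-J)/\varepsilon$ are the Choi
operators of channels $\cK$ and $\cK'$, and, as in \cite{GW19},
\begin{equation}
\cN+\varepsilon\cK'=\cM+\varepsilon\cK .
\label{eq:channels}
\end{equation}

\begin{theorem}[Strong converse]\label{thm:strong}
In either case of Theorem~\ref{thm:cap}, let $r$ be strictly larger than the
stated bound. Then there is $c>0$ such that every $(n,K,\eta)$ protocol for the
corresponding task with $K\geq2^{nr}$ has $1-\eta\leq2^{-cn}$.
\end{theorem}

\begin{proof}
If $\varepsilon=0$, we increase it slightly, keeping $r>E(\omega)+\delta$. For
an input $\lambda_{A'AB'}$, set $\rho=\cN(\lambda)$, $\sigma=\cM(\lambda)$,
$P=\varepsilon\cK(\lambda)$, and $Q=\varepsilon\cK'(\lambda)$. With $C=A'B'$,
equation \eqref{eq:channels} gives $\rho+Q=\sigma+P$, and we have
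$P_C=Q_C=\varepsilon\sigma_C$. Take $\tau\in\cF$ with
$\Psi(\sigma\Vert\tau)<\infty$, and let
\begin{equation}
m\equiv\Psi(\varepsilon\sigma_C\Vert\tau_C)
\leq\varepsilon^\alpha\Psi(\sigma\Vert\tau).
\label{eq:m}
\end{equation}
Property~2, applied to the Heisenberg--Weyl conjugates of $P$, gives
$|B|^2\Psi(P\Vert\pi_B\otimes\tau_C)\leq|B|^{2\alpha}m$. With this bound and
properties~1 and~2, the steps \eqref{eq:s1}--\eqref{eq:s4} become
\begin{equation}
\Psi(\rho\Vert\htau)+m\leq\Psi(\sigma+P\Vert\htau)
\leq(1+\varepsilon)^{\alpha-1}\Psi(\sigma\Vert\tau)
+\Big(\frac{(1+\varepsilon)|B|^2}{\varepsilon}\Big)^{\alpha-1}m .
\end{equation}
The coefficient of $m$ on the right exceeds one. Subtracting $m$ and using
\eqref{eq:m}, we obtain
\begin{equation}
\Psi(\rho\Vert\htau)\leq c_\alpha\Psi(\sigma\Vert\tau),\qquad
c_\alpha\equiv(1+\varepsilon)^{\alpha-1}
\big(1+\varepsilon|B|^{2(\alpha-1)}\big)-\varepsilon^\alpha .
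\label{eq:renyi}
\end{equation}
We have $c_1=1$, and differentiating at $\alpha=1$ shows that
$\frac{1}{\alpha-1}\log_2c_\alpha\to\delta$ as $\alpha\downarrow1$. By
property~3, we can therefore fix $\zeta\in\cF$ and $\alpha>1$ such that
\begin{equation}
r'\equiv\frac{1}{\alpha-1}\log_2\big[c_\alpha\Psi(\omega\Vert\zeta)\big]<r .
\end{equation}

For $\mu_{A'AB'}\in\cF$, the operator $\tau=\Lambda(\mu\otimes\zeta)$ lies in
$\cF$ and satisfies
$\Psi(\sigma\Vert\tau)\leq\Psi(\lambda\Vert\mu)\Psi(\omega\Vert\zeta)$. By
\eqref{eq:renyi}, a use of $\cN$ thus multiplies
$\inf_{\mu\in\cF}\Psi(\cdot\Vert\mu)$ by at most $2^{(\alpha-1)r'}$. This
infimum starts at one and does not increase under free channels. Measuring the
test \eqref{eq:test} at the end gives
$(1-\eta)^\alpha K^{\alpha-1}\leq2^{n(\alpha-1)r'}$. The claim follows with
$c=\frac{\alpha-1}{\alpha}(r-r')$.
\end{proof}

\section{Conclusion}

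We have derived the continuity theorem and the capacity bounds of \cite{KW18}
from a single inequality for the relative entropy, in which the second argument
is locally depolarized. All that the continuity argument asks of the separable
states or the Rains set is that they are preserved by this noise. The same
steps showed that the capacity bounds are strong converse rates.

We leave open whether the cost $\delta$ in Lemma~\ref{lem:main} can be lowered,
with a suitable amount of noise, to $\varepsilon\log_2(|B|^2-1)+h_2(\varepsilon)$
for $\varepsilon\leq1-|B|^{-2}$. This is the sharp value for conditional entropy
\cite{BCKLZ26}.

\appendix

\section{Supplementary lemma for the converse bounds}\label{app:test}

The following lemma is due to Rains \cite{Rai01} for entanglement, and to
\cite{HHHO09,WTB17} for secret key.

\begin{lemma}
Every $(n,K,\eta)$ protocol of Section~\ref{sec:protocols} admits an operator
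$0\leq\Pi\leq I$ satisfying \eqref{eq:test}.
\end{lemma}

\begin{proof}
It is enough to achieve $\Tr\{\Pi\kappa\}\geq1-\eta$, since $\Pi$ can then be
scaled down.

For quantum communication, take $\Pi=\Phi$. As $T(\Phi)$ is the swap operator
divided by $K$, we have
$\Tr\{\Phi\tau\}=\Tr\{T(\Phi)T(\tau)\}\leq\Vert T(\tau)\Vert_1/K\leq1/K$.

For secret key agreement, write $S=S_AS_B$, where Alice appends a pure ancilla
to her shield if more room is needed. By Uhlmann's theorem \cite{Uhl76}, the
ideal state in \eqref{eq:secret} has a purification $\gamma$ on $K_AK_BSZ$ with
$|\langle\gamma|\psi\rangle|^2\geq1-\eta$. It has the form
$|\gamma\rangle=K^{-1/2}\sum_k|kk\rangle|\xi_k\rangle_{SZ}$, where each
$|\xi_k\rangle$ purifies $\xi_Z$. Hence $|\xi_k\rangle=U_k|\xi_1\rangle$ for
unitaries $U_k$ on $S$. Define the isometry
$W\equiv K^{-1/2}\sum_k|kk\rangle\otimes U_k$ and the projector
$\Pi\equiv WW^\dagger$. Since $|\gamma\rangle=W|\xi_1\rangle$, we have
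$\Pi\otimes I_Z\geq|\gamma\rangle\langle\gamma|$, and so
$\Tr\{\Pi\kappa\}\geq1-\eta$.

For unit vectors $|a\rangle=\sum_k|k\rangle_{K_A}|a_k\rangle_{S_A}$ and
$|b\rangle=\sum_k|k\rangle_{K_B}|b_k\rangle_{S_B}$, the triangle and
Cauchy--Schwarz inequalities give
\begin{equation}
\big\Vert W^\dagger|a\rangle|b\rangle\big\Vert
\leq K^{-1/2}\sum_k\Vert a_k\Vert\,\Vert b_k\Vert\leq K^{-1/2}.
\end{equation}
Squaring and averaging shows that $\Tr\{\Pi\tau\}\leq1/K$ for every separable
state $\tau$.
\end{proof}

\end{document}
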